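\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\def\abs#1{\left|#1\right|}
\def\e{\mathbf{e}}
\def\bZ{\mathbb{Z}}
\def\bR{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}

\title{The Critical Sampling Rate for Chirp Parameter Identifiability:\\ A Sharp Threshold with Polynomially Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines when noiseless, regularly spaced samples identify every mixture of at most $K$ linear chirps. If the normalized chirp rates range over $[-\delta,\delta]$, with $\delta>0$, and the initial frequencies are taken modulo the sampling rate, then this is possible if and only if $\delta<1/(4K^2)$. At and above this threshold, two different mixtures share all their samples. Below it, at least $4K-1$ samples are needed and $O(K^8)$ samples suffice, uniformly in $\delta$ and with no separation or genericity assumption. The critical sampling rate is therefore $K\sqrt{\Gamma}$, where $\Gamma$ is the length of the interval of possible chirp rates. The method also gives a polynomial sample bound for mixtures of signals with real polynomial phases of any degree, sampled at the Nyquist rate.
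\end{abstract}

\end{frontmatter}

\section{Introduction}
A linear chirp is a complex exponential with a quadratic phase. Mixtures of chirps describe the returns of accelerating targets in radar and sonar, and their amplitudes, initial frequencies and chirp rates must be recovered from samples. For sinusoids the corresponding question has a classical answer: by Prony's method \cite{prony}, $2K$ consecutive samples identify \emph{every} mixture of $K$ sinusoids, however close their frequencies are. This paper seeks a guarantee of the same kind for chirps.

One kind of earlier result concerns a single component. Aliasing of its parameters was studied by \"Angeby \cite{angeby} and described completely by McKilliam and Clarkson \cite{mckilliam}. These results do not cover mixtures, since chirps that are pairwise distinguishable can be linearly dependent after sampling.

Another kind of result relies on small correlations between chirps. Gauss sum evaluations underlie the discrete chirp Fourier transform \cite{xia} and chirp sensing codes \cite{applebaum}, in which the parameters lie on a grid. For continuous parameters, Yang and Xi \cite{yangxi} proposed atomic norm minimization with a constraint on the chirp rates; their optimality condition assumes a dual certificate and linear independence of the sampled chirps. Correlation bounds cannot give a sample size valid for all mixtures, because two nearby chirps have correlation arbitrarily close to one.

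Bounds that need no separation are available in continuous time. Wronskians control the number of zeros of a sum of exponentials of polynomials; see Voorhoeve and van der Poorten \cite{voorhoeve} and the recent work \cite{binyamini}. In value distribution theory, the Casorati determinant replaces the Wronskian when shifts replace derivatives \cite{halburd}. We use both ideas. They do not by themselves settle the sampling problem, which requires a sharp constant and estimates that remain uniform as the parameters merge.

The identifiability question was taken up by Yang, Ge and Wang \cite{ygw}. They gave the necessary condition $N\geq 2K$ on the sample size $N$, treated a single chirp, and characterized identifiability of a given mixture by uniqueness in a rank-constrained feasibility problem. They also recovered particular mixtures numerically from $2K$ samples. They observed that Nyquist sampling is unnecessary and that a prior bound $\delta$ on the normalized chirp rates matters, but for $K\geq2$ they did not determine which $\delta$ and $N$ guarantee identifiability. We determine the admissible $\delta$ exactly and bound $N$ polynomially. The findings, all for noiseless samples and with frequencies taken modulo the sampling rate, are as follows.
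\begin{itemize}
\item If $\delta\geq 1/(4K^2)$, then some mixture of $K$ chirps cannot be identified from any number of samples.
\item If $0<\delta<1/(4K^2)$, then $O(K^8)$ samples identify every mixture of at most $K$ chirps, whereas $4K-2$ samples do not.
\item Consequently, when the chirp rates range over a closed interval of length $\Gamma$, all mixtures are identifiable exactly when the sampling rate exceeds $K\sqrt\Gamma$.
\item For real polynomial phases of degree at most $d$, every mixture of at most $K$ components sampled at the Nyquist rate is identified, among such mixtures, by $O(d^4K^9)$ samples. This follows from a general criterion that compares the number of samples with the number of crossings of the instantaneous frequencies.
\end{itemize}

Section \ref{sec:problem} sets up the problem. Section \ref{sec:theory} derives the theorems from one linear independence result, which is proved in Section \ref{sec:proof}. Section \ref{sec:conclusion} concludes.

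\section{Problem Description}\label{sec:problem}
Write $\e(z)=e^{i2\pi z}$. Sampling the signal $\sum_k s_k\e(f_k^ot+\tau_k^ot^2)$ at rate $f_s$ gives
\begin{equation}\label{eq:model}
y[n]=\sum_{k}s_k\,\e(f_kn+\tau_kn^2),\qquad 0\leq n\leq N-1,
\end{equation}
where $f_k=f_k^o/f_s$ and $\tau_k=\tau_k^o/f_s^2$. This is the normalization of \cite{ygw}, in which the physical chirp rate is $2\tau_k^o$. The samples depend on $f_k$ only modulo $1$.

For $K\geq1$ and $\delta>0$, let $\mathcal P(K,\delta)$ consist of all sets of at most $K$ triples $(s_k,f_k,\tau_k)$ with nonzero $s_k\in\mathbb C$ and distinct pairs $(f_k,\tau_k)\in[-\frac12,\frac12)\times[-\delta,\delta]$. We say that $N$ samples \emph{identify} $\mathcal P(K,\delta)$ if different members give different vectors \eqref{eq:model}. Subtracting two mixtures shows that this holds if and only if any $2K$ distinct chirps with $\abs{\tau_k}\leq\delta$ are linearly independent on $\{0,\dots,N-1\}$.

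We study linear independence for general real polynomial phases $\phi_1,\dots,\phi_m$. Put
\[
x_k(t)=\e(\phi_k(t)),\qquad \phi_{kl}=\phi_k-\phi_l,\qquad b(t)=\sum_{k<l}\abs{\phi_{kl}''(t)}.
\]
The phases are called \emph{inequivalent} if no $\phi_{kl}'$ with $k\neq l$ is identically equal to an integer. We call $b$ the \emph{crossing rate}, since $\abs{\phi_{kl}''}$ is the rate at which the instantaneous frequencies $\phi_k'$ and $\phi_l'$ pass each other modulo $1$.

For linear chirps $b$ is constant. If the numbers $\theta_k=2\tau_k$ are in nondecreasing order, with gaps $\gamma_j=\theta_{j+1}-\theta_j$ and range $\Theta=\theta_m-\theta_1$, then
\begin{equation}\label{eq:gaps}
b=\sum_{j=1}^{m-1}j(m-j)\gamma_j\leq\lfloor m^2/4\rfloor\,\Theta .
\end{equation}
Throughout, $C$, $C_0$, $c$ and the constants in $O(\cdot)$ are positive and absolute.

\section{Theory}\label{sec:theory}
We begin with two necessary conditions. The first uses a Dirac comb, familiar as the extremal example in the uncertainty principle of Donoho and Stark \cite{donoho} and from the Talbot effect \cite{berry}.

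\begin{thm}\label{thm:nec}
If $N$ samples identify $\mathcal P(K,\delta)$, then $\delta<1/(4K^2)$ and $N\geq 4K-1$.
\end{thm}

\begin{proof}
Consider the two mixtures
\[
y_+[n]=\frac1K\sum_{k=0}^{K-1}\e\Big(\frac{k}{K}n+\frac{n^2}{4K^2}\Big),\qquad
y_-[n]=\frac1K\sum_{k=0}^{K-1}\e\Big(\frac{2k+1}{2K}n-\frac{n^2}{4K^2}\Big).
\]
Both vanish unless $K$ divides $n$. At $n=Kj$ their values are $\e(j^2/4)$ and $\e(j/2-j^2/4)$, which agree because $j^2-j$ is even. So $y_+=y_-$ on $\bZ$, which rules out $\delta\geq1/(4K^2)$.

Next let $N\leq4K-2$ and $n_0=(N-1)/2$, and choose $2K$ distinct $\tau_k\in[-\delta,\delta]$. The vectors $\e(\tau_k(n-n_0)^2)$ are multiples of distinct chirps. They are invariant under $n\mapsto N-1-n$, so they lie in a space of dimension $\lceil N/2\rceil\leq2K-1$ and are dependent.
\end{proof}

The main result says that the condition on $\delta$ is also sufficient, with a sample size that stays bounded as $\delta$ approaches the threshold.

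\begin{thm}\label{thm:main}
If $\delta<1/(4K^2)$ and $N\geq CK^8$, then $N$ samples identify $\mathcal P(K,\delta)$. If $\delta\leq1/(8K^2)$, then $N\geq CK^7$ suffices.
\end{thm}

The proof rests on the following statement, which is established in Section \ref{sec:proof}.

\begin{prop}\label{prop:key}
Let $m,d\geq2$, $0<\eta\leq1$ and
\begin{equation}\label{eq:R}
R\geq C_0\big(d^2m^7+\eta^{-1}dm^2\log(dm)\big).
\end{equation}
Let $\phi_1,\dots,\phi_m$ be inequivalent real polynomials of degree at most $d$. Suppose that $t^*\in\bR$ satisfies $b(t^*)\leq1-\eta$ and that, for all $k,l$ and all complex $t$ with $\abs{t-t^*}\leq2R$,
\begin{equation}\label{eq:slow}
\abs{\phi_{kl}''(t)-\phi_{kl}''(t^*)}\leq\frac{\eta}{200}\abs{\phi_{kl}''(t^*)}.
\end{equation}
Then $x_1,\dots,x_m$ are linearly independent on $\bZ\cap[t^*-2R,t^*+2R]$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For linear chirps \eqref{eq:slow} holds trivially. Taking $d=2$ and $\eta=1/(4K^3)$, we obtain an integer $N_0=O(K^7)$ with the following property.
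\begin{itemize}
\item[$(*)$] Any family of at most $2K$ inequivalent chirps with $b\leq1-1/(4K^3)$ is linearly independent on $N_0$ consecutive integers.
\end{itemize}
By \eqref{eq:gaps}, any $m\leq2K$ chirps with $\abs{\tau_k}\leq\delta$ have $\Theta\leq4\delta$ and $b\leq4K^2\delta$. This proves the second assertion.

Now let $\delta<1/(4K^2)$ and $N\geq KN_0$. Suppose that $\sum_{k=1}^mc_kx_k(n)=0$ for $0\leq n<N$, where $m\leq2K$, the chirps are distinct and every $c_k\neq0$. Multiplying by a fixed chirp, we may assume $0=\theta_1\leq\dots\leq\theta_m=\Theta<1/K^2$. By $(*)$ we have $1-b<1/(4K^3)$. This forces $m=2K$, since otherwise \eqref{eq:gaps} gives $b\leq1-1/K$. Then \eqref{eq:gaps} becomes
\begin{equation}\label{eq:deficit}
1-b=(1-K^2\Theta)+\sum_j(j-K)^2\gamma_j .
\end{equation}

Fix $a\in\{0,\dots,K-1\}$ and put $n=a+Kj$. Since $\e((j^2-j)/2)=1$, the sequence $j\mapsto x_k(a+Kj)$ is a nonzero multiple of a chirp whose phase has second derivative
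\[
\tilde\theta_k=K^2\theta_k\geq0\quad(k\leq K),\qquad \tilde\theta_k=K^2\theta_k-1<0\quad(k>K).
\]
By \eqref{eq:deficit},
\[
\sum_k|\tilde\theta_k|=K(1-K^2\Theta)+K^2\sum_j\abs{j-K}\gamma_j\leq K^2(1-b).
\]
The new chirps therefore have crossing rate at most $2K^3(1-b)<1/2$. Merge the equivalent ones, which does not increase the crossing rate. The relation holds for $0\leq j<N_0$, so all merged coefficients vanish by $(*)$.

The signs of the $\tilde\theta_k$ show that no term with $k\leq K$ is merged with a term with $k>K$. Hence $\sum_{k\leq K}c_kx_k$ vanishes on the whole progression $a+K\bZ$. As $a$ was arbitrary, it vanishes on $\bZ$. These $K$ chirps have crossing rate at most $K^2\Theta/4<1/4$, which contradicts $(*)$.
\end{proof}

For phases of higher degree the crossing rate varies with time, and it is enough to bound its average.

\begin{thm}\label{thm:poly}
Let $m,d\geq2$, $0<\eta\leq1$ and $N\geq Cd^4m^9\eta^{-3}$. If $\phi_1,\dots,\phi_m$ are inequivalent real polynomials of degree at most $d$ and
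\begin{equation}\label{eq:cross}
\int_0^{N-1}b(t)\,dt\leq(1-\eta)(N-1),
\end{equation}
then $x_1,\dots,x_m$ are linearly independent on $\{0,\dots,N-1\}$.
\end{thm}

\begin{proof}
By Markov's inequality, $b(t)\leq1-\eta/2$ on a subset of $[0,N-1]$ of measure at least $\eta(N-1)/2$. The complex roots of the nonzero polynomials $\phi_{kl}''$, together with $0$ and $N-1$, number at most $dm^2/2$. Hence this subset contains a point $t^*$ at distance at least $L=\eta(N-1)/(4dm^2)$ from all of them.

Put $R=\eta L/(1600d)$. Factoring a nonzero $\phi_{kl}''$ gives, for $\abs{t-t^*}\leq2R$,
\[
\abs{\phi_{kl}''(t)/\phi_{kl}''(t^*)-1}\leq e^{2dR/L}-1\leq\eta/400 .
\]
For large $C$, Proposition \ref{prop:key} applies with $\eta/2$ in place of $\eta$. Its interval lies in $[0,N-1]$ because $2R\leq L$.
\end{proof}

\begin{cor}\label{cor:nyq}
Consider mixtures of at most $K$ components $s_k\e(\phi_k(n))$, with $s_k\neq0$ and distinct real polynomials $\phi_k$ of degree at most $d$, where $d\geq2$. Assume $\phi_k(0)=0$, $\phi_k'(0)\in[-\frac12,\frac12)$, and $\abs{\phi_k'}\leq\nu$ on $[0,N-1]$. If $N\geq Cd^4K^9$ and $N-1\geq16d\nu K^2$, then different such mixtures have different samples on $\{0,\dots,N-1\}$. The Nyquist rate corresponds to $\nu=\frac12$.
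\end{cor}

\begin{proof}
The difference of two mixtures involves at most $2K$ inequivalent phases, hence fewer than $2K^2$ pairs. Each $\phi_{kl}'$ has fewer than $d$ monotone pieces on $[0,N-1]$, each of variation at most $4\nu$. So $\int_0^{N-1}b\leq8d\nu K^2$, and Theorem \ref{thm:poly} applies with $\eta=1/2$.
\end{proof}

We close the section with three remarks.

First, let the physical chirp rates range over a known closed interval of length $\Gamma>0$. Multiplication by a fixed chirp centers this interval, so $4\delta=\Gamma/f_s^2$. By Theorems \ref{thm:nec} and \ref{thm:main}, finitely many samples identify all mixtures of at most $K$ chirps, with initial frequencies taken modulo $f_s$, if and only if
\[
f_s>K\sqrt{\Gamma}.
\]
The bandwidth swept during the observation plays no role. For $K=1$, the conditions of Theorem \ref{thm:nec} read $\delta<1/4$ and $N\geq3$, in agreement with \cite{ygw}.

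Second, the usual coherence argument does not reach the threshold, even with infinitely many samples. The limiting correlation of two distinct chirps with $\abs{\tau_k}\leq\delta$ is at most $2\sqrt\delta$. The criterion of \cite{elad} then covers only $\delta<1/(4(2K-1)^2)$, which loses a factor tending to $4$.

Third, the factor $1-\eta$ in \eqref{eq:cross} cannot be replaced by $1$. The $2K$ chirps in $y_+-y_-$ have $b=1$ and are dependent for every $N$.

\section{Proof of Proposition \ref{prop:key}}\label{sec:proof}
A linear relation among the samples makes the Casorati determinant
\[
D(t)=\det\big[x_k(t+j)\big]_{0\leq j<m,\ 1\leq k\leq m}
\]
vanish at consecutive sampling points. For linear chirps, $D/(x_1\cdots x_m)$ is a sum of up to $m!$ sinusoids in a band of width $b$. This suggests that it cannot have one zero per unit length when $b<1$.

To make this effective on a window of polynomial length, we must control the cancellation in $D$ caused by nearby components. We will show that it is captured by a single polynomial $P$ of degree $O(dm^2)$. We bound $D/P$ from above on a circle and from below at its center, and then apply Jensen's formula.

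\subsection{A comparison lemma}
The first step compares shifts with derivatives for slowly varying components. Let $g_1,\dots,g_q$, with $q\leq m$, be exponentials of polynomials of degree at most $d$, no two of them proportional. Such functions are linearly independent, so their Wronskians $W_a=W(g_1,\dots,g_a)$ are not identically zero. Since $g_a^{(j)}/g_a$ is a polynomial of degree at most $j(d-1)$, the quotient
\begin{equation}\label{eq:P}
P_a=\frac{W_a}{g_1\cdots g_a}
\end{equation}
is a nonzero polynomial of degree at most $da^2/2$. Put $W_0=P_0=1$ and $r_0=36dm^4$.

\begin{lem}\label{lem:compare}
Suppose that on the disk $\abs{z-t}\leq r_0$ no $P_a$ vanishes and $\abs{g_a'/g_a}\leq1/(36m^2)$ for all $a$. Then
\begin{equation}\label{eq:consec}
2^{-q}\abs{W_q(t)}\leq\abs{\det\big[g_a(t+j)\big]_{0\leq j<q,\,1\leq a\leq q}}\leq2^q\abs{W_q(t)}.
\end{equation}
Moreover, for every $J\subseteq\{0,\dots,m-1\}$ with $\abs J=q$,
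\begin{equation}\label{eq:minor}
\abs{\det\big[g_a(t+j)\big]_{j\in J,\,1\leq a\leq q}}\leq(3m)^{q^2}\abs{W_q(t)}.
\end{equation}
\end{lem}

\begin{proof}
By the Frobenius factorization (see \cite{polya}), every $g$ in the span of $g_1,\dots,g_q$ satisfies
\[
(\partial-\alpha_q)\cdots(\partial-\alpha_1)g=0,\qquad
\alpha_a=\frac{W_a'}{W_a}-\frac{W_{a-1}'}{W_{a-1}}=\frac{g_a'}{g_a}+\frac{P_a'}{P_a}-\frac{P_{a-1}'}{P_{a-1}}.
\]
On $\abs{z-t}\leq r_0/2$ we have $\abs{\alpha_a}\leq1/(36m^2)+2dm^2/r_0=1/(12m^2)$.

Set $\mu=1/(3m)$. Measure an operator $\sum_{j=0}^a w_j\partial^{a-j}$ on a disk by $\sum_j\mu^{-j}\sup\abs{w_j}$. Left multiplication by $\partial-\alpha$ replaces $w_j$ by $w_j+w_{j-1}'-\alpha w_{j-1}$. Shrink the radius by $r_0/(4m)$ at each of the $q$ multiplications. By Cauchy's estimate, each one increases the measure by a factor of at most
\[
1+\frac1\mu\Big(\frac{4m}{r_0}+\frac1{12m^2}\Big)\leq1+\frac1{2m}.
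\]
The full operator is monic and has measure less than $2$ on $\abs{z-t}\leq r_0/4$. Thus $\sum_{j\geq1}\mu^{-j}\abs{w_j}\leq1$ there.

It follows that the vector $v=(\mu^{-j}g^{(j)})_{0\leq j<q}$ satisfies $\|v'\|_\infty\leq\mu\|v\|_\infty$ on this disk. Since $r_0/4\geq m$, Gronwall's inequality gives
\begin{equation}\label{eq:gronwall}
\|v(t+s)-v(t)\|_\infty\leq(e^{1/3}-1)\|v(t)\|_\infty\leq\tfrac12\|v(t)\|_\infty,\qquad 0\leq s\leq m.
\end{equation}

The map $g\mapsto v(t)$ is a linear bijection onto $\mathbb C^q$, because $W_q(t)\neq0$. The $j$th forward difference $\Delta^jg(t)$ is an average of $g^{(j)}$ over $[t,t+j]$. Hence $(\mu^{-j}\Delta^jg(t))_{j<q}=(\mathrm{Id}+E)v(t)$ for a matrix $E$ with $\|E\|_\infty\leq1/2$. By row operations, the determinant in \eqref{eq:consec} equals $\det[\Delta^jg_a(t)]=\det(\mathrm{Id}+E)W_q(t)$. The eigenvalues of $E$ have modulus at most $1/2$, which proves \eqref{eq:consec}.

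By \eqref{eq:gronwall}, each $g(t+j)$ with $j<m$ is a linear form in $v(t)$ whose coefficient vector has $\ell_1$ norm at most $3/2$. Hadamard's inequality bounds the determinant in \eqref{eq:minor} by $(3/2)^q\mu^{-q(q-1)/2}\abs{W_q(t)}$, as required.
\end{proof}

\subsection{Grouping the components}
Assume the hypotheses of Proposition \ref{prop:key} and put $\epsilon=\eta/200$. Translate so that $t^*=0$; the sampling points then lie in a coset $\Lambda$ of $\bZ$. Subtracting $\phi_1$ from all phases changes neither the hypotheses nor the conclusion. The triangle inequality gives $b(0)\geq(m-1)\abs{\phi_{k1}''(0)}$, so after this subtraction
\begin{equation}\label{eq:small}
\abs{\phi_k''(t)}\leq3/m\qquad(\abs t\leq2R).
\end{equation}

Define the harmonic functions $\ell_k(t)=-2\pi\im\phi_k'(t)$. They are $(6\pi/m)$-Lipschitz on $\abs t\leq2R$. Since $\phi_{kl}'$ is real on $\bR$, vertical integration of \eqref{eq:slow} gives
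\begin{equation}\label{eq:imag}
\abs{\im\phi_{kl}'(t)-\phi_{kl}''(0)\im t}\leq\epsilon\abs{\phi_{kl}''(0)\im t}\qquad(\abs t\leq2R).
\end{equation}
Let $\Omega=\{t:\abs{t-iR/2}\leq R/4\}$ and $\sigma_{kl}(t)=\dist(\phi_{kl}'(t),\bZ)$. For $t\in\Omega$, \eqref{eq:imag} gives $\sigma_{kl}(t)\geq(1-\epsilon)\abs{\phi_{kl}''(0)}R/4$. Therefore
\begin{equation}\label{eq:sep}
\max_{\abs z\leq2R}\abs{\phi_{kl}''(z)}\leq\frac{5\sigma_{kl}(t)}{R},\qquad
\max_{z\in\Omega}\abs{\ell_k(z)-\ell_l(z)}\leq8\pi\sigma_{kl}(t)\qquad(t\in\Omega).
\end{equation}

Put $\rho=10^{-4}m^{-3}$. Join $k$ and $l$ if $\sigma_{kl}(t)<\rho$ for some $t\in\Omega$, and call the connected components of this graph \emph{clusters}. Thus $\sigma_{kl}\geq\rho$ on $\Omega$ whenever $k$ and $l$ lie in different clusters.

If $k$ and $l$ are joined, then \eqref{eq:sep} shows that $\phi_{kl}'$ stays within $16\rho$ of one integer throughout $\abs t\leq2R$. Adding an integer multiple of $t$ to a phase only multiplies its samples on $\Lambda$ by a nonzero constant. It also preserves the hypotheses, the $\ell_k$ and the $\sigma_{kl}$. Making such changes along a spanning tree of each cluster, we may assume that, for $k,l$ in the same cluster,
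\begin{equation}\label{eq:narrow}
2\pi\abs{\phi_{kl}'(t)}\leq32\pi m\rho\leq\frac1{36m^2}\qquad(\abs t\leq2R).
\end{equation}
For such $k,l$, and for $0\leq j\leq m$ and $\abs t\leq2R-m$, we then have
\begin{equation}\label{eq:shift}
\log\abs{\frac{x_k(t+j)}{x_k(t)}}=\int_0^j\ell_k(t+s)\,ds=j\ell_l(t)+O(m).
\end{equation}

Order each cluster as $I=\{k_1,\dots,k_q\}$ and put $g_a=x_{k_a}/x_{k_1}$. No two of these functions are proportional, because the phases are inequivalent. Let $P_{I,a}$ be their polynomials \eqref{eq:P}, and define
\[
Q_{k_a}=\frac{P_{I,a}}{P_{I,a-1}},\qquad P=\prod_{k=1}^mQ_k=\prod_IP_{I,\abs I}.
\]
The polynomial $P$ has degree at most $dm^2/2$. The set $Z$ of roots of all the $P_{I,a}$ has at most $dm^3/2$ elements.

Call $t$ \emph{regular} if $\abs t\leq7R/4$ and $\dist(t,Z)>r_0$. By \eqref{eq:R} and \eqref{eq:narrow}, Lemma \ref{lem:compare} applies at a regular point to every initial segment of every cluster. We will compare $\log\abs D$ with
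\[
G(t)=\sum_k\log\abs{x_k(t)}+\log\abs{P(t)}+\sum_{k<l}\max\{\ell_k(t),\ell_l(t)\}.
\]

\subsection{The upper bound}
\begin{lem}\label{lem:upper}
At every regular point, $\log\abs{D(t)}\leq G(t)+O(m^2\log m)$.
\end{lem}

\begin{proof}
Expand $D$ by Laplace's rule along the clusters of columns. There are at most $m!$ terms. Each assigns a set $J_I$ of $\abs I$ rows to every cluster $I$. By \eqref{eq:minor}, the minor belonging to $I=\{k_1,\dots,k_q\}$ has modulus at most
\[
(3m)^{q^2}\abs{P_{I,q}(t)}\prod_{k\in I}\abs{x_k(t)}\prod_{j\in J_I}\abs{\frac{x_{k_1}(t+j)}{x_{k_1}(t)}}.
\]
Match each $I$ with $J_I$ to obtain a bijection $k\mapsto j_k$ onto $\{0,\dots,m-1\}$. By \eqref{eq:shift}, the last factors together have logarithm $\sum_kj_k\ell_k(t)+O(m^2)$. Since $j_k$ is the number of indices $l$ with $j_l<j_k$, we have $\sum_kj_k\ell_k\leq\sum_{k<l}\max\{\ell_k,\ell_l\}$. Summing over the terms proves the lemma.
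\end{proof}

\subsection{The lower bound}
Put
\begin{equation}\label{eq:r}
r=\frac{R}{20\sqrt{dm^3}}\geq\frac{C_0}{20}\,d^{3/2}m^{11/2}.
\end{equation}
The disks of radius $2r$ about the points of $Z$ have total area at most $\pi R^2/200$. We can therefore choose $t_0$ with
\[
\abs{t_0-iR/2}\leq R/8,\qquad \dist(t_0,Z)\geq2r .
\]
For $0\leq p<m$ let $U_p=\{t:\abs{t-t_0}\leq r(1-p/m)\}$. These disks lie in $\Omega$ and consist of regular points, and $\abs{Q_k'/Q_k}\leq dm^2/r$ on them.

\begin{lem}\label{lem:lower}
We have $D(t_0)\neq0$ and $\log\abs{D(t_0)}=G(t_0)+O(m^2\log m)$.
\end{lem}

\begin{proof}
We add one component at a time, as in the discrete Darboux--Crum transformation \cite{odake}. For $A\subseteq\{1,\dots,m\}$ and $l\notin A$, let
\[
D_A(t)=\det\big[x_k(t+j)\big]_{0\leq j<\abs A,\ k\in A},\qquad D_\emptyset=1,\qquad \psi_{A,l}=\frac{D_{A\cup\{l\}}}{D_A}.
\]
For distinct $k,l\notin A$, the Desnanot--Jacobi identity states that
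\[
\pm D_{A\cup\{k,l\}}(t)\,D_A(t+1)=D_{A\cup\{k\}}(t)\,D_{A\cup\{l\}}(t+1)-D_{A\cup\{k\}}(t+1)\,D_{A\cup\{l\}}(t).
\]
Wherever $D_A$, $D_{A\cup\{k\}}$ and $D_{A\cup\{l\}}$ are nonzero at $t$ and $t+1$, this gives
\begin{equation}\label{eq:crum}
\psi_{A\cup\{k\},l}(t)=\pm\psi_{A,l}(t)\left(\frac{\psi_{A,l}(t+1)}{\psi_{A,l}(t)}-\frac{\psi_{A,k}(t+1)}{\psi_{A,k}(t)}\right).
\end{equation}
The induction will use \eqref{eq:crum} only when $k$ and $l$ lie in different clusters, so that the difference in parentheses can be bounded from below.

Call $(A,l)$ \emph{admissible} if $l\notin A$ and both $A$ and $A\cup\{l\}$ meet every cluster in an initial segment. Put
\[
F_{A,l}=\frac{\psi_{A,l}}{x_lQ_l},\qquad M_{A,l}=\sum_{k\in A}\max\{\ell_k,\ell_l\}.
\]
We claim that there is an absolute constant $B$ such that, for every admissible pair with $\abs A=p$, the functions $D_A$ and $D_{A\cup\{l\}}$ have no zeros on $U_p$ and
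\begin{equation}\label{eq:claim}
\big|\log\abs{F_{A,l}}-M_{A,l}\big|\leq B(m+p\log m)\qquad\text{on }U_p .
\end{equation}
The right side is at most $3Bm\log m$. The constant $B$ is chosen to exceed the absolute constants in \eqref{eq:base} and \eqref{eq:step} below, and $C_0$ is then chosen large in terms of $B$. We use induction on $p$.

\emph{Case 1: $A$ is contained in the cluster of $l$.} This includes $p=0$. Write $A=\{k_1,\dots,k_p\}$ and $l=k_{p+1}$. Factor $x_{k_1}(t+j)$ out of row $j$ of $D_A$ and of $D_{A\cup\{l\}}$, and apply \eqref{eq:consec}. Neither determinant vanishes on $U_0$. By \eqref{eq:narrow} and \eqref{eq:shift},
\begin{equation}\label{eq:base}
\log\abs{F_{A,l}(t)}=\log\abs{\frac{x_{k_1}(t+p)}{x_{k_1}(t)}}+O(m)=M_{A,l}(t)+O(m).
\end{equation}

\emph{Case 2: $A$ meets another cluster.} Let $k$ be the last element of $A$ in that cluster, and put $A'=A\setminus\{k\}$. The pairs $(A',k)$ and $(A',l)$ are admissible, so the induction hypothesis applies to both on $U_{p-1}$. Abbreviate $F_k=F_{A',k}$ and $F_l=F_{A',l}$.

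We use the following standard consequence of the Schwarz integral formula. If $F$ is holomorphic and zero-free on a closed disk of radius $\varrho$, and $\log\abs F$ is within $\lambda$ of a constant there, then $\abs{F'/F}\leq2\lambda/\varrho$ at the center.

Fix $t\in U_p$ and put $\sigma=\sigma_{kl}(t)\geq\rho$. The disks of radius $\varrho=r/(2m)$ centered on the segment $[t,t+1]$ lie in $U_{p-1}$. The functions $M_{A',k}$ and $M_{A',l}$ are $6\pi$-Lipschitz. By \eqref{eq:sep}, they differ by at most $8\pi m\sigma$ on $\Omega$. Applying the estimate to $F_k$, $F_l$ and $F_k/F_l$ gives, on $[t,t+1]$,
\begin{align}
\abs{\frac{F_k'}{F_k}},\ \abs{\frac{F_l'}{F_l}}&\leq12\pi+\frac{12Bm^2\log m}{r},\label{eq:grad1}\\
\abs{\frac{F_k'}{F_k}-\frac{F_l'}{F_l}}&\leq\frac{32\pi m^2\sigma+24Bm^2\log m}{r}.\label{eq:grad2}
\end{align}

For $j\in\{k,l\}$ define
\[
u_j=\frac1{2\pi i}\int_t^{t+1}\frac{\psi_{A',j}'}{\psi_{A',j}}
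=\int_t^{t+1}\phi_j'+\frac1{2\pi i}\int_t^{t+1}\Big(\frac{Q_j'}{Q_j}+\frac{F_j'}{F_j}\Big),
\]
so that $\psi_{A',j}(t+1)/\psi_{A',j}(t)=\e(u_j)$. For large $C_0$, \eqref{eq:small}, \eqref{eq:r} and \eqref{eq:grad1} give $|u_j-\phi_j'(t)|\leq8$. Hence $\log\abs{\e(u_j)}$ is within $16\pi$ of $\ell_j(t)$. Similarly, \eqref{eq:sep} and \eqref{eq:grad2} give
\[
\abs{u_k-u_l-\phi_{kl}'(t)}\leq\Big(\frac5R+\frac{16m^2}{r}\Big)\sigma+\frac{(d+4B\log m)m^2}{r}\leq\frac\sigma2 .
\]
The last inequality uses $\sigma\geq10^{-4}m^{-3}$ and \eqref{eq:r}. Consequently $\dist(u_k-u_l,\bZ)\geq\rho/2$.

For $\im z\geq0$ one has $c\min\{1,\dist(z,\bZ)\}\leq\abs{1-\e(z)}\leq2$. Factoring out whichever of $\e(u_k)$ and $\e(u_l)$ has the larger modulus, we obtain
\begin{equation}\label{eq:step}
\log\abs{\e(u_l)-\e(u_k)}=\max\{\ell_k(t),\ell_l(t)\}+O(\log m),
\end{equation}
with a constant that does not depend on $B$. Apply \eqref{eq:crum} to $A'$, and note that $M_{A,l}=M_{A',l}+\max\{\ell_k,\ell_l\}$. This proves the nonvanishing and \eqref{eq:claim}, completing the induction.

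Finally, list all indices cluster by cluster, keeping the order within each cluster. Up to sign, $D$ is the product of the $m$ corresponding functions $\psi_{A,l}$. Summing \eqref{eq:claim} at $t_0$ proves the lemma.
\end{proof}

\subsection{Counting zeros}
Suppose that $x_1,\dots,x_m$ are dependent on $\Lambda\cap[-2R,2R]$. Then $D$ vanishes on $\Lambda\cap[-2R,2R-m]$.

The radii of circles about $t_0$ that pass within $r_0$ of $Z$ form a set of measure at most $2r_0\abs Z\leq36d^2m^7<R/10$. Hence some circle $\abs{t-t_0}=R_1$, with $0.9R\leq R_1\leq R$, consists of regular points. For a function $u$, write $\langle u\rangle$ for its mean on this circle minus $u(t_0)$. Put
\[
w(x)=\max\Big\{0,\log\frac{R_1}{\abs{x-t_0}}\Big\},\qquad S=\int_{\bR}w(x)\,dx .
\]
Since $3R/8\leq\im t_0\leq5R/8$, we have $w\leq1$ on $\bR$, and $w\geq1/10$ on an interval of length $R$. Thus $S\geq R/10$. Since $w$ is unimodal, $\sum_{x\in\Lambda}w(x)\geq S-1$.

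The support of $w$ lies in $[-9R/8,9R/8]$. Jensen's formula and Lemmas \ref{lem:upper} and \ref{lem:lower} therefore give
\begin{equation}\label{eq:jensen}
S-1\leq\langle\log\abs D\rangle\leq\langle G\rangle+O(m^2\log m).
\end{equation}

It remains to estimate $\langle G\rangle$. Using $\max\{\ell_k,\ell_l\}=\frac12(\ell_k+\ell_l)+\frac12\abs{\ell_k-\ell_l}$, we see that $G$ is the sum of a harmonic function, $\log\abs P$, and
\[
H(t)=\pi\sum_{k<l}\abs{\im\phi_{kl}'(t)}.
\]
The harmonic function contributes zero. Every root of $P$ is at distance at least $2r$ from $t_0$, so
\[
\langle\log\abs P\rangle\leq\frac{dm^2}{2}\log\Big(1+\frac{R}{2r}\Big)=O(dm^2\log(dm)).
\]
The subharmonic function $\pi\abs{\im t}$ has Lebesgue measure on $\bR$ as its Riesz measure, so Jensen's formula gives $\langle\pi\abs{\im t}\rangle=S$. By \eqref{eq:imag}, $H$ differs from $b(0)\pi\abs{\im t}$ by at most $\epsilon\pi\abs{\im t}$. Here $\abs{\im t}\leq13R/8$ on the circle and $\im t_0\leq5R/8$. Hence
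\[
\langle H\rangle\leq b(0)S+8\epsilon R\leq(1-\eta)S+\eta R/25 .
\]
Substituting these bounds into \eqref{eq:jensen} yields
\[
\frac{\eta R}{10}\leq\eta S\leq\frac{\eta R}{25}+O(dm^2\log(dm)).
\]
This contradicts \eqref{eq:R} when $C_0$ is large, and Proposition \ref{prop:key} is proved. \qed

\section{Conclusions}\label{sec:conclusion}
Noiseless regular samples identify all mixtures of at most $K$ chirps, with frequencies taken modulo the sampling rate, exactly when the bound on the normalized chirp rates is below $1/(4K^2)$. Throughout this range, polynomially many samples suffice without any separation of the components. The governing quantity is the rate at which the aliased instantaneous frequencies cross, and it also yields a sufficient condition for real polynomial phases of any degree.

The threshold is exact, but the minimal sample size is not determined: it lies between $4K-1$ and $CK^8$, and we do not expect the exponent $8$ to be optimal. The proof also provides neither a recovery algorithm nor an error bound under noise. Closing the gap in the sample size, and attaining the guarantee by an efficient and stable algorithm, are natural next problems.

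\begin{thebibliography}{99}
\bibitem{prony} G. de Prony, Essai exp\'erimental et analytique sur les lois de la dilatabilit\'e des fluides \'elastiques, J. \'Ecole Polytechnique 1 (2) (1795) 24--76.
\bibitem{angeby} J. \"Angeby, Aliasing of polynomial-phase signal parameters, IEEE Trans. Signal Process. 48 (2000) 1488--1491.
\bibitem{mckilliam} R. G. McKilliam, I. V. L. Clarkson, Identifiability and aliasing in polynomial-phase signals, IEEE Trans. Signal Process. 57 (2009) 4554--4557.
\bibitem{xia} X.-G. Xia, Discrete chirp-Fourier transform and its application to chirp rate estimation, IEEE Trans. Signal Process. 48 (2000) 3122--3133.
\bibitem{applebaum} L. Applebaum, S. D. Howard, S. Searle, R. Calderbank, Chirp sensing codes: Deterministic compressed sensing measurements for fast recovery, Appl. Comput. Harmon. Anal. 26 (2009) 283--290.
\bibitem{yangxi} D. Yang, F. Xi, Gridless chirp parameter retrieval via constrained two-dimensional atomic norm minimization, arXiv:2503.15164 (2025).
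\bibitem{voorhoeve} M. Voorhoeve, A. J. van der Poorten, Wronskian determinants and the zeros of certain functions, Indag. Math. 37 (1975) 417--424.
\bibitem{binyamini} G. Binyamini, A. Kiro, A. Logunov, D. Novikov, D. Zakharov, Estimating the number of real zeros of linear combinations of radicals of polynomials, arXiv:2609.02871 (2026).
\bibitem{halburd} R. Halburd, R. Korhonen, K. Tohge, Holomorphic curves with shift-invariant hyperplane preimages, Trans. Amer. Math. Soc. 366 (2014) 4267--4298.
\bibitem{ygw} Z. Yang, S. Ge, W. Wang, Pursuing the limit of chirp parameter identifiability: A computational approach, arXiv:2507.01286 (2025).
\bibitem{donoho} D. L. Donoho, P. B. Stark, Uncertainty principles and signal recovery, SIAM J. Appl. Math. 49 (1989) 906--931.
\bibitem{berry} M. V. Berry, S. Klein, Integer, fractional and fractal Talbot effects, J. Mod. Opt. 43 (1996) 2139--2164.
\bibitem{elad} D. L. Donoho, M. Elad, Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization, Proc. Natl. Acad. Sci. USA 100 (2003) 2197--2202.
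\bibitem{polya} G. P\'olya, On the mean-value theorem corresponding to a given linear homogeneous differential equation, Trans. Amer. Math. Soc. 24 (1922) 312--324.
\bibitem{odake} S. Odake, R. Sasaki, Crum's theorem for `discrete' quantum mechanics, Prog. Theor. Phys. 122 (2009) 1067--1079.
\end{thebibliography}

\end{document}
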